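# Greedy Online Location Release During a Stay: Leakage Bounds Independent of the Number of Reports

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online privacy-utility tradeoff of Zhang, Li, Tandon and Li is greedy: each report leaks as little as possible given the earlier reports. We ask how much a provider learns from this rule by tightening its accuracy requirement in many small steps while the user stays in one place. For a single stay and any finite metric, we prove that the total leakage is at most $\frac{\alpha+1}{2}\ln\frac{\alpha+1}{\alpha-1}$ times the offline optimum with distortion budgets divided by $\alpha>1$. Over all finite metrics, this factor is best possible for every $\alpha$. For traces of $m$ stays at fixed times in a $k$-dimensional normed space, greedy release exceeds the offline optimum with the same budgets by at most $10km$ nats. For squared Euclidean distortion with unrestricted release points, the excess is at most $km$ nats, and a single stay leaks at most three times the offline optimum. None of these bounds depends on the number of reports per stay, the number of locations, or the prior. A four-location example shows that no constant-factor bound holds for general moving users.**

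***Index Terms*—Location trace privacy, information-theoretic privacy, rate-distortion theory, successive refinement, greedy algorithms.**

## I. Introduction

A user of location-based services spends much of the day at a few sensitive places, such as her home or a clinic. During one stay she may answer many requests of different accuracy. A weather service needs the town, a search service needs the district, and a taxi service needs the street.

Zhang, Li, Tandon and Li [1] model this with a separate distortion budget for each timestamp. Their online tradeoff answers each request with the least additional mutual information that meets its budget. When a stationary user receives the same request twice, the second answer is free.

Changing requests are harder to analyze. The cheapest coarse answer may contain information that the cheapest fine answer would never reveal. A provider could therefore approach its target accuracy in many small steps and collect some surplus at each one. *Can this surplus accumulate without bound?* For a stay with $T$ reports, the upper bound in [1, Thm. 2] allows $T$ times the offline leakage. We show that the dependence on $T$ can be removed.

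### A. Related work

Oya et al. [3] use the Blahut-Arimoto algorithm to protect a single location. The authors of [1] extend this approach to traces and prove that their online tradeoff is at least the offline one. Erdemir et al. [2] formulate the optimal history-dependent mechanism as a Markov decision process and show numerically that it improves on the myopic Markov mechanism of [1]. Taylor et al. [4] optimize sequential releases of the same data one request at a time. Koufogiannis et al. [5] study gradual release under differential privacy.

The closest work is on successive refinement [6], [7], [10]. Equitz and Cover [6] show that an optimal coarse description cannot always be extended to an optimal fine one. For squared error, Lastras and Berger [8] prove that jointly designed stages lose at most half a bit per sample. If the first of two stages must be optimal, they bound the second-stage loss by one bit. Feng and Effros [9] sharpen such bounds and extend them to more stages. These results are stronger than ours for two stages. We know of no earlier bound on the loss of the fully greedy chain that is uniform in the number of stages.

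We borrow two techniques. Additive-noise test channels were used to bound rate loss in [8], [11]. Geometric thresholds with a random offset are standard in online bidding [12]. The logarithmic growth of our factor as $\alpha\to1$ also parallels the analysis of greedy covering [13].

### B. Contributions

- For a single stay, we determine the exact worst-case ratio, over all finite metrics, between the greedy leakage and the offline leakage with budgets divided by $\alpha>1$ (Theorem 1).
- For locations in a $k$-dimensional normed space and stays at fixed times, we prove that the online tradeoff exceeds the offline one by at most $10k$ nats *per stay* (Theorem 2). This covers the Euclidean grids of [1].
- For squared Euclidean distortion with releases anywhere in $\mathbb R^k$, we reduce the excess to $k$ nats per stay. For a single stay we also prove a dimension-free factor of 3 (Theorem 3).

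Section II states the problem and Section III gives preliminaries. Section IV presents the main results, Section V constructs worst-case instances, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Location Trace Model

Let $\mathcal X$ be a finite set of locations and $\mathcal U\supseteq\mathcal X$ the release alphabet. The trace $\boldsymbol L=(L_1,\dots,L_T)$ has an arbitrary distribution on $\mathcal X^T$. Information is measured in nats.

***Definition 1:*** *$\boldsymbol L$ is an $m$-stay trace if $\{1,\dots,T\}$ splits into $m$ fixed intervals, called stays, on each of which $L_i$ is almost surely constant.*

The places visited in different stays may be arbitrarily dependent. Every trace is a $T$-stay trace, and a Markov chain with identity transition matrix is a one-stay trace. We consider three models for the distortion $d$:

- **(M)** $\mathcal U$ is finite and $d$ is a metric on $\mathcal U$.
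- **(N)** As in (M), with $\mathcal U\subset\mathbb R^k$ and $d(l,u)=\|l-u\|$ for some norm.
- **(Q)** $\mathcal U=\mathbb R^k$ and $d(l,u)=|l-u|^2$ is the squared Euclidean distance.

### B. Online Release and Threat Model

The provider knows the trace distribution and the mechanism, and it observes all releases. It may impose any fixed positive budgets $\boldsymbol D=(D_1,\dots,D_T)$. Superscripts denote prefixes.

***Definition 2* ([1, Prop. 2]):** *A greedy run chooses, for $i=1,\dots,T$, a kernel $q(u_i|\boldsymbol l^i,\boldsymbol u^{i-1})$ that minimizes $I(\boldsymbol L^i;U_i|\boldsymbol U^{i-1})$ subject to $\mathbb E\,d(L_i,U_i)\le D_i$. Its leakage is*

$$\mathcal L_{\rm online}(\boldsymbol D)=\sum_{i=1}^T I(\boldsymbol L^i;U_i|\boldsymbol U^{i-1})=I(\boldsymbol L;\boldsymbol U).$$

Minimizers need not be unique, and our upper bounds hold for every run. We study this full-history rule, not the Markov-restricted approximation that [1] also introduces.

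### C. Problem

The offline tradeoff [1, Prop. 1] is

$$\mathcal L_{\rm offline}(\boldsymbol D)=\inf\{I(\boldsymbol L;\boldsymbol V):\ \mathbb E\,d(L_i,V_i)\le D_i\ \text{for all } i\}.$$

For a one-stay trace it equals $R(\min_i D_i)$, where $R$ is the rate-distortion function of the place, because the finest answer can be repeated. (The lower bound in [1, Thm. 2], which carries a factor $T$, therefore fails for such traces. We do not use it.)

Clearly $\mathcal L_{\rm offline}\le\mathcal L_{\rm online}$. We seek reverse inequalities that do not depend on the lengths of the stays.

## III. Preliminaries

Replacing a kernel by the induced kernel $P_{U_i|L_i,\boldsymbol U^{i-1}}$ preserves the distortion and lowers the objective by $I(\boldsymbol L^{i-1};U_i|L_i,\boldsymbol U^{i-1})$. Hence every greedy kernel depends on the true trace only through $L_i$.

Fix one stay and renumber its timestamps $1,\dots,n$. Table I lists the notation.

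**TABLE I: Notation within a stay**

| Symbol | Description |
|---|---|
| $L$, $\bar D$ | Place of the stay; smallest budget in the stay |
| $S_0$, $S_i$ | Releases before the stay; $S_i=(S_0,U^i)$ |
| $I_i$, $G$ | $I(L;U_i\mid S_{i-1})$; stay leakage $\sum_i I_i$ |
| $R_i(x)$ | $\inf\{I(L;W\mid S_i):\mathbb E\,d(L,W)\le x\}$, with $W\in\mathcal U$ |
| $x_i$ | $\min_f\mathbb E\,d(L,f(S_i))$ |
| $\rho_i(x)$ | Magnitude of the left derivative of $R_i$ at $x$ |

By standard rate-distortion theory [14], $R_i$ is convex, decreases strictly on $[0,x_i]$, and vanishes on $[x_i,\infty)$. Greediness means $I_i=R_{i-1}(D_i)$. The chain rule gives

$$R_{i-1}(x)\le I_i+R_i(x).\tag{1}$$

If $x_0\le\bar D$, then $G=0$ and all our bounds for the stay are trivial. We assume $x_0>\bar D$ from now on.

We also need two additive-noise bounds in the style of [8], [11]. For $x>x'>0$,

$$R_i(2x/7)\le R_i(x)+k\ln 8\quad\text{in (N)},\tag{2}$$

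$$R_i(x')\le R_i(x)+\tfrac k2\ln(x/x')\quad\text{in (Q)}.\tag{3}$$

Appendix A verifies both.

***Definition 3:*** *A $D$-witness is a random variable $V$ such that some function $\hat L(V)\in\mathcal U$ satisfies $\mathbb E\,d(L,\hat L)\le D$, and each $U_i$ is independent of $V$ given $(L,S_{i-1})$. We write $K=I(V;U^n|S_0)$.*

Any feasible offline release $\boldsymbol V$, drawn independently of $\boldsymbol U$ given $\boldsymbol L$, is a $\bar D$-witness for every stay. By the chain rule and data processing,

$$\sum_{\text{stays}}K=I(\boldsymbol V;\boldsymbol U)\le I(\boldsymbol V;\boldsymbol L).\tag{4}$$

## IV. Online Privacy-Utility Tradeoff During Stays

### A. Structure of a Greedy Run

The marginal price of accuracy never falls during a stay. To state this, let $i(x)=\max\{i:x_i\ge x\}$ and $\lambda(x)=\rho_{i(x)}(x)$ for $x\in[x_n,x_0]$, and let $\Lambda=\lambda(x_n)$.

***Lemma 1:*** *In all three models, the following hold.*

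1. *$x_i=\min(x_{i-1},D_i)$ and $I_i=R_{i-1}(x_i)$. In particular $x_n=\bar D$.*
2. *$\lambda$ is nonincreasing, and $\rho_{i-1}(x_i)\le\Lambda$ for all $i$.*
3. *For $0<s\le\Lambda$, let $\phi(s)=\max\{x:\lambda(x)\ge s\}$ and $i=i(\phi(s))$. Then*

$$R_i(x)\ge R_i(\phi(s))+s(\phi(s)-x)\quad\text{for all }x\ge0,\tag{5}$$

$$G=\int_0^\Lambda(\phi(s)-\bar D)\,ds.\tag{6}$$

Thus $\phi(s)$ is the distortion that the run has reached when the price reaches $s$. Set $\phi(s)=\bar D$ for $s>\Lambda$. For a witness $V$, define

$$\Psi(s)=I(V;U^i|S_0)+R_i(\phi(s)),\qquad i=i(\phi(s)).$$

Then $\Psi\ge0$, and $\Psi(s)=K$ for $s>\Lambda$.

***Lemma 2:*** *In model (M), for a $D$-witness, $0<s\le\Lambda$ and $s'\ge s$,*

$$\Psi(s')-\Psi(s)\ge s\,(\phi(s)-\phi(s')-2D),\tag{7}$$

$$I(L;V|S_0)-\Psi(s)\ge s\,(\phi(s)-D).\tag{8}$$

Inequality (7) is the key step. Every gain in accuracy beyond $2D$ must be paid for with information about the witness. The proofs of both lemmas are in Appendix B.

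### B. The Sharp Factor for Metric Distortion

***Theorem 1:* Worst-Case Cost of a Single Stay.** *For $\alpha>1$, let*

$$\kappa(\alpha)=\frac{\alpha+1}{2}\,\ln\frac{\alpha+1}{\alpha-1}.$$

*(a) In model (M), every greedy run on a one-stay trace satisfies*

$$\mathcal L_{\rm online}(\boldsymbol D)\le\kappa(\alpha)\,\mathcal L_{\rm offline}(\boldsymbol D/\alpha).$$

*(b) For every $\kappa'<\kappa(\alpha)$, there are a finite metric space $\mathcal X=\mathcal U$, a one-stay trace and budgets for which every greedy run satisfies $\mathcal L_{\rm online}(\boldsymbol D)>\kappa'\mathcal L_{\rm offline}(\boldsymbol D/\alpha)$.*

The proofs are in Appendices C and D.

For example, $\kappa(1.1)\approx3.20$, $\kappa(2)\approx1.65$ and $\kappa(10)\approx1.10$. However a provider arranges its requests, it learns at most $1.65$ times what it would learn from one request for half its smallest distortion.

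***Remark 1:*** Since $\kappa(\alpha)\to\infty$ as $\alpha\to1$, part (b) shows that the ratio at equal budgets is unbounded over general metrics. The next results use geometry to obtain guarantees at equal budgets.

### C. An Additive Bound in Normed Spaces

***Theorem 2:* Bounded Excess per Stay.** *In model (N), every greedy run on an $m$-stay trace satisfies*

$$\mathcal L_{\rm online}(\boldsymbol D)\le\mathcal L_{\rm offline}(\boldsymbol D)+10km.$$

The proof is in Appendix E. A run may pass through arbitrarily many distance scales, but the surpluses from these scales form a convergent series. The constant is not optimized and is uninformative on small grids. The point is that it does not grow when the grid is refined or the stay is prolonged.

### D. Squared Euclidean Distortion

***Theorem 3:* Quadratic Distortion.** *In model (Q), every greedy run satisfies the following.*

*(a) On an $m$-stay trace, $\mathcal L_{\rm online}(\boldsymbol D)\le\mathcal L_{\rm offline}(\boldsymbol D)+km$.*

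*(b) On a one-stay trace, $\mathcal L_{\rm online}(\boldsymbol D)\le3\,\mathcal L_{\rm offline}(\boldsymbol D)$, for every $k$.*

The proof is in Appendix F.

***Remark 2:*** Apply Theorem 3 to each prefix of a stay with decreasing budgets. For a finite-alphabet source in $\mathbb R^k$, greedy successive refinement then has cumulative rate at most $\min\{R(D_i)+k,\ 3R(D_i)\}$ at every stage $i$, however many stages there are.

## V. Worst-Case Instances

### A. A Metric Space Approaching the Factor $\kappa(\alpha)$

The construction makes each greedy step mix information that the offline release needs with information that it does not.

Let $\beta=(\alpha+1)/(\alpha-1)$, so that $\kappa(\alpha)=\beta\ln\beta/(\beta-1)$. Fix positive integers $p,J,\nu$ and a real $\omega\in(1,\beta)$, and put $r=\beta^{-1/p}$. Set $g_j=0$ for $j<0$, and define $g_j$ for $j\ge0$ by

$$\sum_{t=0}^{p-1}(1-r^{p-t})\,g_{j-t}=2.\tag{9}$$

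Then $g_0=\alpha+1$. Subtracting consecutive equations expresses each later $g_j$ as a convex combination of $g_{j-1},\dots,g_{j-p}$ with positive weights. Hence $0<g_j\le g_0$ for $j\ge0$. Define

$$y_j=-1+\sum_{l=0}^j g_l,\qquad c_j=r^jg_j,\qquad a_j=\omega c_j/\beta,$$

so that $y_{-1}=-1$ and $y_0=\alpha$. Let $b_0=y_J$, and let $b_j=c_j-a_j$ for $j\ge1$.

The user's place is a tuple $L=(A_0,B_0,\dots,A_J,B_J)$ of independent uniform blocks. The alphabets of $A_j$ and $B_j$ have sizes $\lceil e^{\nu a_j}\rceil$ and $\lceil e^{\nu b_j}\rceil$. Form a weighted graph by joining each possible tuple $\ell$ to

- a *hub* $v(\ell)$, which lists $A_0,\dots,A_J$, by an edge of length $1$;
- for each $0\le j\le J$, a *level-$j$ vertex* $w_j(\ell)$, which lists all blocks of index greater than $j$, by an edge of length $y_j$.

The graph is connected through its unique level-$J$ vertex. Let $\mathcal X=\mathcal U$ be the vertex set with the shortest-path metric. The budgets are $y_{J-1},\dots,y_0$, in that order.

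Appendix D shows that every greedy run reveals essentially all of $w_0(L)$. The offline mechanism reveals only $v(L)$.

### B. A Moving User

***Proposition 1:*** *For every $\alpha\ge1$, there are a stationary Markov chain on four points of the plane with the $\ell_1$ norm, a constant budget, and $c>0$ with the following property. For every $T$, some greedy run leaks $cT$, while $\mathcal L_{\rm offline}(\boldsymbol D/\alpha)\le\ln2$.*

The proof is in Appendix G. Thus Theorem 1(a) does not extend to general traces, and the additive term in Theorem 2 must grow linearly in $m$.

## VI. Conclusion and Future Work

We have bounded what a provider gains from greedy release by tightening its requests during a stay. For a single stay and general finite metrics, the worst-case factor is exactly $\kappa(\alpha)$. In fixed dimension, with stays at fixed times, the gain is bounded by a constant per stay. We have not determined the best constants in Theorems 2 and 3. Stays of random duration, and budgets chosen in response to earlier releases, are also left open.

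## Appendix

### A. Proof of (2) and (3)

Let $W$ satisfy $\mathbb E\,d(L,W)\le x$, and let $Z$ be independent noise. If $W'$ is a function of $(W,L+Z)$, then

$$I(L;W'|S_i)\le I(L;W|S_i)+h(L-W+Z)-h(Z),$$

where $h$ denotes differential entropy.

For (2), give $Z$ a density proportional to $e^{-7k\|z\|/x}$, so that $\mathbb E\|Z\|=x/7$. Densities of this form maximize entropy for a given mean norm, and their entropy is $k\ln\mathbb E\|Z\|$ plus a constant. Since $\mathbb E\|L-W+Z\|\le8x/7$, the entropy difference is at most $k\ln8$. Let $W'$ be a point of $\mathcal X$ nearest to $L+Z$. Then $\|L-W'\|\le2\|Z\|$.

For (3), let $Z$ be centered isotropic Gaussian with $\mathbb E|Z|^2=xx'/(x-x')$, and put $W'=W+(1-x'/x)(L-W+Z)$. The distortion is at most $x'$, and the entropy difference is at most $\frac k2\ln(x/x')$. ∎

### B. Proof of Lemmas 1 and 2

*1) Lemma 1:* Let $z=\min(x_{i-1},D_i)$. Clearly $x_i\le z$. By (1),

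$$R_{i-1}(x_i)\le I_i=R_{i-1}(z).$$

Strict monotonicity on $[0,x_{i-1}]$ gives $x_i=z$, which proves part 1.

Thus (1) holds with equality at $x_i$. Comparing left derivatives there gives $\rho_{i-1}(x_i)\le\rho_i(x_i)$. Each $\rho_i$ is nonincreasing, so part 2 follows.

The function $\lambda$ is left-continuous, so $\phi(s)$ exists. At $\phi(s)$, the left derivative of $R_i$ has magnitude at least $s$. The right derivative has magnitude at most $s$: it is zero if $\phi(s)=x_i$, and otherwise its magnitude is a limit of values $\lambda(x)<s$. This proves (5).

Finally, $I_i=\int_{x_i}^{x_{i-1}}\lambda(x)\,dx$. Summing over $i$ and integrating over level sets gives (6).

*2) Lemma 2:* Let $i=i(\phi(s))$ and $j=i(\phi(s'))$, so that $i\le j$. Generate $W$ from $(L,S_j)$ by a kernel attaining $R_j(\phi(s'))$. Draw $L'$ from $P_{L|V,S_i}$, conditionally independently of everything else.

The triple $(L',V,S_i)$ has the same law as $(L,V,S_i)$. Therefore

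$$\mathbb E\,d(L',W)\le\mathbb E\,d(L',\hat L)+\mathbb E\,d(\hat L,L)+\mathbb E\,d(L,W)\le\phi(s')+2D.$$

It follows that

$$\begin{aligned}
R_i(\phi(s))+s(\phi(s)-\phi(s')-2D)
&\overset{(a)}{\le} I(L';W|S_i)\\
&\overset{(b)}{\le} I(V;W|S_i)\\
&\overset{(c)}{\le} I(V;U_{i+1},\dots,U_j|S_i)+I(V;W|S_j)\\
&\overset{(d)}{\le} I(V;U_{i+1},\dots,U_j|S_i)+R_j(\phi(s')).
\end{aligned}$$

Here (a) uses (5) and the definition of $R_i$, (b) uses the Markov chain $L'-(V,S_i)-W$, (c) is the chain rule, and (d) uses $V-(L,S_j)-W$. Adding $I(V;U^i|S_0)$ to both sides gives (7).

Since $I(V;U^i|L,S_0)=0$, we also have

$$I(L;V|S_0)=I(V;U^i|S_0)+I(L;V|S_i).\tag{10}$$

The last term is at least $R_i(D)$, so (5) gives (8). ∎

### C. Proof of Theorem 1(a)

Here $S_0$ is empty. Put $D=\bar D/\alpha$ and $\beta=(\alpha+1)/(\alpha-1)$, and let the witness $V$ attain $R(D)$.

Fix $s_0\in(\Lambda/\beta,\Lambda]$ and set $s_b=s_0\beta^{-b}$. Add (8) at $s_0$ to the inequalities (7) for the pairs $(s,s')=(s_b,s_{b-1})$, $b\ge1$. The values of $\Psi$ telescope. Since $\Psi\ge0$ and $\phi$ is bounded,

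$$\begin{aligned}
R(D)&\ge s_0(\phi(s_0)-D)+\sum_{b\ge1}s_b\big(\phi(s_b)-\phi(s_{b-1})-2D\big)\\
&=\Big(1-\frac1\beta\Big)\sum_{b\ge0}s_b(\phi(s_b)-\bar D)+s_0\Big(\bar D-\frac{\beta+1}{\beta-1}D\Big).
\end{aligned}$$

The last term vanishes because $(\beta+1)/(\beta-1)=\alpha$.

Now integrate with respect to $ds_0/s_0$ over $(\Lambda/\beta,\Lambda]$. The ranges of the $s_b$ partition $(0,\Lambda]$, so (6) gives

$$R(D)\ln\beta\ge(1-1/\beta)\,G.$$

This is $G\le\kappa(\alpha)R(D)$. ∎

### D. Proof of Theorem 1(b)

We use the instance of Section V-A. We first let $\nu\to\infty$ with the other parameters fixed. All error terms are uniform over greedy runs.

*1) Types:* We assign to each pair $(\ell,u)$ a type $\tau$ from the following list. The pair $(u,\tau)$ determines the indicated blocks of $\ell$, and $d(\ell,u)\ge d_\tau$.

| Type | Blocks determined | $d_\tau$ |
|---|---|---|
| $\mathsf E$ | all | $0$ |
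| $\mathsf F_i$, $0\le i\le J$ | $A_l,B_l$ for $l>i$ | $y_i$ |
| $\mathsf P_i$, $-1\le i\le J$ | $A_l$ for $l>i$ | $y_i+2$ |

To make the assignment, fix a shortest path from $\ell$ to $u$.

- If the path has no edges, use $\mathsf E$.
- If it has one or two edges, its second vertex is $w_i(\ell)$ or $v(\ell)$. Use $\mathsf F_i$ or $\mathsf P_{-1}$, respectively.
- If it has at least three edges, let $i$ be the largest level on it, with $i=-1$ if there is none, and use $\mathsf P_i$. All vertices on the path list the same blocks $A_l$, $l>i$. Every edge has length at least $1$, and for $i\ge0$ one edge has length $y_i$. So the path has length at least $y_i+2$.

*2) Costs of the types:* Fix $1\le j\le J$. Let $e_j(\tau)$ be the sum of the exponents $a_l$ and $b_l$ over the determined blocks with $l\le j$. We claim that

$$e_j(\tau)+r^jd_\tau\ge r^jy_j,\quad\text{with equality only for }\tau\in\{\mathsf F_j,\mathsf F_{j-1}\}.\tag{11}$$

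For $\mathsf E$, we have $e_j>b_0\ge r^jy_j$. For $\mathsf F_i$ with $i>j$ and $\mathsf P_i$ with $i\ge j$, we have $d_\tau>y_j$. For $\mathsf F_i$ with $i\le j$, the two sides differ by $\sum_{i<l\le j}(r^l-r^j)g_l$, which is positive unless $i\ge j-1$.

For $\mathsf P_i$ with $i<j$, use $a_l>r^{l+p}g_l$ to obtain

$$r^j(y_j-y_i)-e_j(\mathsf P_i)<\sum_{i<l\le j}(r^j-r^{l+p})g_l\le\sum_{j-p<l\le j}(r^j-r^{l+p})g_l=2r^j.$$

The second inequality holds because the last sum contains all the positive terms and no negative ones. The equality is (9). This proves (11).

*3) The greedy run:* Let $W_j=w_j(L)$. Let $S$ be the history after the budget $y_j$ has been served, which is empty for $j=J$. We show by downward induction on $j$ that

$$H(W_j|S)=o(\nu),\qquad I(L;S)\le H(W_j)+o(\nu).\tag{12}$$

This is trivial for $j=J$. Assume it for some $j\ge1$, and let $U$ be the next release. Releasing $W_{j-1}$ is feasible, so

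$$I(L;U|S)\le H(W_{j-1}|S)\le\nu c_j+o(\nu).$$

This gives the second part of (12) for $j-1$. It also gives

$$I(L;U|W_j)\le I(L;S,U)-I(W_j;S,U)\le\nu c_j+o(\nu).$$

Let $\tau$ be the type of $(L,U)$. There are $2J+4$ types, and $L$ is uniform. Counting the tuples compatible with $(U,\tau,W_j)$ gives

$$I(L;U|W_j)\ge\nu\,\mathbb E\,e_j(\tau)-\ln(2J+4).$$

Hence $\mathbb E\,e_j(\tau)\le c_j+o(1)$. The budget gives $\mathbb E\,d_\tau\le y_{j-1}$, so

$$\mathbb E[e_j(\tau)+r^jd_\tau]\le r^jy_j+o(1).$$

By (11), $\tau\in\{\mathsf F_j,\mathsf F_{j-1}\}$ with probability $1-o(1)$. Since $y_j>y_{j-1}$, the budget then forces $\tau=\mathsf F_{j-1}$ with probability $1-o(1)$. On this event $U$ determines $W_{j-1}$. Fano's inequality gives $H(W_{j-1}|U)=o(\nu)$, which completes the induction.

*4) The ratio:* By (12) with $j=0$, and because $v(L)$ is within distance $1$ of $L$,

$$\mathcal L_{\rm online}(\boldsymbol D)\ge\nu\sum_{j=1}^Jc_j-o(\nu),\qquad
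\mathcal L_{\rm offline}(\boldsymbol D/\alpha)\le\frac{\nu\omega}{\beta}\sum_{j=0}^Jc_j+O(1).$$

Let $\Gamma=\sum_{j\ge0}c_j$. Multiplying (9) by $r^j$ and summing over $j$ gives

$$\Gamma=\frac{2\beta}{\beta-1-p(1-r)}.$$

Also $c_0=2\beta/(\beta-1)$. Letting $\nu\to\infty$, then $J\to\infty$ and $\omega\to1$, the ratio of the two bounds tends to

$$\beta\Big(1-\frac{c_0}{\Gamma}\Big)=\frac{\beta\,p(1-r)}{\beta-1}.$$

As $p\to\infty$, we have $p(1-r)\to\ln\beta$, so this tends to $\kappa(\alpha)$. ∎

### E. Proof of Theorem 2

By (4), it suffices to show that $G\le K+10k$ for every stay and every $\bar D$-witness.

Let $C=\frac75k\ln8$. Taking $x=2\phi(s)/7$ in (5) and applying (2) gives $s\phi(s)\le C$ for $s\le\Lambda$. In particular $\Lambda\bar D\le C$.

For $\theta\ge0$, define

$$s(\theta)=\frac{\Lambda}{(1+2\theta)^2},\qquad y(\theta)=\phi(s(\theta))-\bar D.$$

Fix $\theta\in[0,1)$. Apply (7) with $s=s(\theta)$ and any $s'>\Lambda$. Apply it also to the pairs $(s(\theta+b),s(\theta+b-1))$ for $b\ge1$. Telescoping and summing by parts give

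$$K\ge\sum_{b\ge0}\Big[\big(s(\theta+b)-s(\theta+b+1)\big)\,y(\theta+b)-2\bar D\,s(\theta+b)\Big].$$

Integrate over $\theta\in[0,1)$, using $\int_0^\infty s(\theta)\,d\theta=\Lambda/2$. By (6), $G=-\int_0^\infty y(\theta)\dot s(\theta)\,d\theta$, where $\dot s$ is the derivative of $s$. Therefore

$$G-K\le\int_0^\infty y(\theta)\sigma(\theta)\,d\theta+\Lambda\bar D,\qquad
\sigma(\theta)=s(\theta+1)-s(\theta)-\dot s(\theta).$$

Convexity of $s$ gives $\sigma\ge0$. Direct calculation gives $\int_0^\infty\sigma\,d\theta=2\Lambda/3$ and

$$\int_0^\infty\frac{\sigma}{s}\,d\theta=\int_0^\infty\Big[\frac4{1+2\theta}-\frac4{3+2\theta}+\frac4{(3+2\theta)^2}\Big]d\theta=2\ln3+\frac23.$$

Since $y\le C/s-\bar D$, we conclude that

$$G-K\le C\Big(2\ln3+\frac23\Big)+\frac{\Lambda\bar D}{3}\le C(2\ln3+1)<10k.\qquad∎$$

### F. Proof of Theorem 3

*1) One step:* Fix a stay and a $\bar D$-witness $V$. Define

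$$\mu_i=\mathbb E[L|S_i],\qquad Z_i=\mathbb E[L|V,S_i],\qquad \delta_i=\mathbb E|Z_i-Z_{i-1}|^2,\qquad K_i=I(V;U_i|S_{i-1}).$$

Let $e=\mathbb E|L-Z_n|^2$. Orthogonality of martingale increments gives

$$\sum_i\delta_i=\mathbb E|L-Z_0|^2-e\le\bar D-e.\tag{13}$$

Steps with $I_i=0$ contribute nothing to $G$, so consider a step with $I_i>0$. By Lemma 1, $x_i=D_i$, and hence $U_i=\mu_i$ almost surely. Put

$$\xi=\mu_i-\mu_{i-1},\qquad\zeta=Z_i-Z_{i-1},\qquad\Delta=\mathbb E|\xi|^2=x_{i-1}-x_i,$$

$$a=\mathbb E\langle L-Z_{i-1},\xi\rangle=\mathbb E\langle\zeta,\xi\rangle.$$

Draw $L'$ from $P_{L|V,S_{i-1}}$, conditionally independently of everything else. Then

$$\mathbb E|L'-U_i|^2=x_i+2\,\mathbb E\langle L-L',U_i\rangle=x_i+2a.$$

Since $K_i\ge I(L';U_i|S_{i-1})$, it follows that

$$I_i-K_i\le R_{i-1}(x_i)-R_{i-1}(x_i+2a).\tag{14}$$

*2) Part (a):* Let $\eta=\Delta/x_{i-1}$ and $\chi=\xi-\eta(L-\mu_{i-1})$. Then $\mathbb E|\chi|^2=\eta x_i$ and $\mathbb E\langle\zeta,L-\mu_{i-1}\rangle=\delta_i$. By Cauchy-Schwarz,

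$$a\le\eta\delta_i+\sqrt{\eta\delta_ix_i}=x_i(t_i^2+t_i),\qquad\text{where } t_i^2=\delta_i\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big).$$

By (14) and (3),

$$I_i-K_i\le\tfrac k2\ln(1+2t_i+2t_i^2)\le kt_i.$$

Sum over $i$ and apply Cauchy-Schwarz and (13):

$$G-K\le k\Big(\sum_i\delta_i\Big)^{1/2}\Big(\frac1{x_n}-\frac1{x_0}\Big)^{1/2}\le k.$$

Part (a) now follows from (4).

*3) Part (b):* Let $\lambda_i=\rho_{i-1}(x_i)\in(0,\Lambda]$. Convexity, together with (14) and (1), gives

$$I_i\le K_i+2\lambda_ia,\qquad R_i(x)\ge\lambda_i(x_i-x)\ \text{ for all }x\ge0.\tag{15}$$

Let $\bar\xi=\mathbb E[\xi|V,S_{i-1}]$ and $w=\mathbb E|\xi-\bar\xi|^2$. Since $\zeta$ is orthogonal to $\bar\xi$, we have $a\le\sqrt{\delta_iw}$. If $w=0$, then $I_i\le K_i$. Suppose $w>0$.

Draw $U'$ from $P_{U_i|V,S_{i-1}}$, conditionally independently of everything else. Then $\mathbb E|U'-U_i|^2=2w$, and

$$\mathbb E\langle L-\mu_i,U'-U_i\rangle=\mathbb E\langle L-\mu_{i-1},\bar\xi\rangle-\mathbb E|\bar\xi|^2=(\Delta-a)-(\Delta-w)=w-a.$$

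Thus $W=\mu_i+\frac{w-a}{2w}(U'-U_i)$ has distortion $x_i-(w-a)^2/(2w)$. Moreover,

$$I(L;W|S_i)\le I(L,U_i;U'|S_{i-1})\le I(V;U'|S_{i-1})=K_i.$$

The second inequality in (15) therefore gives $K_i\ge\lambda_i(w-a)^2/(2w)$. Combined with $a\le\sqrt{\delta_iw}$, this yields

$$\sqrt w\le\sqrt{\delta_i}+\sqrt{2K_i/\lambda_i}.$$

Substituting into the first inequality in (15),

$$I_i\le\big(\sqrt{K_i}+\sqrt{2\lambda_i\delta_i}\big)^2\le3(K_i+\Lambda\delta_i).$$

For a one-stay trace, (10) and (13) give

$$I(L;V)=K+I(L;V|S_n)\ge K+R_n(e)\ge K+\Lambda(\bar D-e)\ge\sum_i(K_i+\Lambda\delta_i).$$

Hence $G\le3I(L;V)$. Taking the infimum over $V$ proves part (b). ∎

### G. Proof of Proposition 1

Let $\gamma=1/(3\alpha)$. Choose $\epsilon\in(0,1/2)$ so small that $\frac\epsilon\gamma\ln\frac{2-\epsilon}\epsilon\le\ln2$. Let $B$ be Bernoulli$(1/3)$, and let $E_1,E_2,\dots$ be independent Bernoulli$(\epsilon)$ variables, independent of $B$. Put $L_i=(B,\gamma E_i/\epsilon)$. Let $\mathcal U$ consist of the four possible points, and use the budget $1/3+\gamma/2$.

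With $h_b$ the binary entropy, the two coordinates have rate-distortion functions

$$h_b(1/3)-h_b(x)\ \ (x\le1/3),\qquad h_b(\epsilon)-h_b(\epsilon x/\gamma)\ \ (x\le\gamma).$$

For independent coordinates, the joint function is obtained by splitting the budget optimally. The first function has slope of magnitude at least $\ln2$ on $(0,1/3)$. The second has slope of magnitude at most $\ln2$ at $\gamma/2$. So the split $(1/3,\gamma/2)$ is optimal.

Consequently, if the history is independent of $L_i$, one greedy choice reports $0$ for the first coordinate and describes only $E_i$. This leaks $c=h_b(\epsilon)-h_b(\epsilon/2)>0$ and leaves the history independent of $L_{i+1}$. By induction, the run leaks $cT$.

Releasing $(B,0)$ at every timestamp has distortion $\gamma\le D_i/\alpha$ and total leakage $h_b(1/3)\le\ln2$. ∎
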